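# Additive models with nonlinear indices in white Gaussian noise: analytic indices reduce the dimension, smooth ones need not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a signal on $[0,1]^d$ that has Sobolev smoothness $\beta$ and is a finite sum $\sum_i p_i(x)g_i(u_i(x))$. The multipliers $p_i$ and the $\mathbb R^k$-valued indices $u_i$ are given, with $1\le k<d$. No smoothness is assumed on the $g_i$.

If the $p_i$ and $u_i$ are real-analytic near the closed cube, the $k$-dimensional rate $\varepsilon^{2\beta/(2\beta+k)}$ is attained, with no logarithmic loss and no transversality or identifiability condition. It is optimal when some nonzero term has an index of rank $k$. In contrast, for every $\beta$ and every Gevrey order $s>1$ there are finitely many scalar indices, arbitrarily close to $x_1$, for which the rate is $d$-dimensional up to a logarithm.

The upper bound holds for every linear differential system with analytic coefficients whose principal symbols have, at one point, a complex zero set of dimension at most $k$. We deduce the optimal random normalizing factor for analytic index models of rank $k$. We also obtain an estimator that adapts to an unknown finite-dimensional analytic parameter, with a constant depending on that parameter.

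## 1. Introduction

### 1.1. Minimax approach

We observe
$$dX_\varepsilon(x)=f(x)\,dx+\varepsilon\,dB(x),\qquad x\in Q=[0,1]^d,\quad d\ge2, \tag{1.1}$$
where $B$ is a Brownian sheet. With $\|\cdot\|$ the norm of $L_2(Q)$, put
$$R_\varepsilon(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2,\qquad \varphi_{\varepsilon,k}=\varepsilon^{2\beta/(2\beta+k)} .$$
On a Sobolev ball $\Sigma$ of smoothness $\beta$ the minimax rate is $\varphi_{\varepsilon,d}$. Stone's dimensionality reduction principle [20] predicts the rate $\varphi_{\varepsilon,k}$ for a model built from functions of $k$ variables.

Our starting point is the paper [1]. It treats additivity, and names the single-index, projection pursuit and multi-index models as further structures. All of them have the form
$$f(x)=\sum_{i=1}^K p_i(x)\,g_i(u_i(x)),\qquad u_i:Q\to\mathbb R^k. \tag{1.2}$$
In [1] a structural hypothesis is a subset of $\Sigma$: the signal is smooth and has the structure, and nothing is assumed about the $g_i$. We ask for which indices such a hypothesis removes the curse of dimensionality.

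For the additive model, smoothness passes from $f$ to its components. In general it does not. An index may have critical points, and two indices may be tangent, so that large rough terms cancel. Rate results for index and composite models, such as [6, 9, 13, 3, 19], assume that the outer functions are smooth, and so do not answer the question.

Some condition on the indices is needed. By Kolmogorov's theorem [16], $2d+1$ continuous scalar indices represent every continuous function. Vitushkin and Henkin [21] showed that sums with fixed $C^1$ scalar indices are nowhere dense among continuous functions of two variables, but this gives no rate. We locate the threshold in the Gevrey scale.

* With analytic indices and multipliers the principle always holds, however degenerate they are (Theorem 3.2).
* With indices of any Gevrey order $s>1$, the exponent of the rate can be the $d$-dimensional one. This happens for arbitrarily small perturbations of a single linear index (Theorem 3.3).

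The positive result follows from a theorem on linear differential systems (Theorem 3.1). Rates under differential constraints are studied in [8, 7]. In [7] the $(d-1)$-dimensional rate is obtained for one equation with constant coefficients, under further conditions. Theorem 3.1 covers systems with analytic coefficients, of any type, whose coefficients may vanish.

### 1.2. Adaptive approach

An adaptive estimator does not reveal its own accuracy. Lepski [17] therefore proposed to normalize the loss by an observable factor. The idea was developed in [11], and related confidence balls appear in [2, 18]. For additivity, [1] shows that the best accuracy that can be announced after a pretest of level $\alpha_\varepsilon$ is
$$a_\varepsilon=\big(\varepsilon^2\sqrt{\ln(1/\alpha_\varepsilon)}\big)^{2\beta/(4\beta+d)} .$$
We show that for every analytic model (1.2) of rank $k$ it is $\max(a_\varepsilon,\varphi_{\varepsilon,k})$. The testing argument is that of [17, 1], and the new input is Theorem 3.1. We also allow the indices to depend analytically on unknown parameters.

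Section 2 recalls random normalizing factors. Section 3 gives the model, the construction and the results. Section 4 treats regression, and Section 5 contains the proofs.

## 2. Risk with random normalizing factor

Let $\Sigma_0\subset\Sigma$. A *random normalizing factor* (RNF) is a statistic $\rho_\varepsilon$ with two values $b_\varepsilon<\varphi_{\varepsilon,d}$. The associated risk is
$$R^{(r)}_\varepsilon(\hat f,\rho_\varepsilon)=\sup_{f\in\Sigma}E_f\,\rho_\varepsilon^{-2}\|\hat f-f\|^2 .$$
If it is bounded, Markov's inequality gives confidence balls with radius proportional to $\rho_\varepsilon$, valid on all of $\Sigma$.

**Definition 2.1** ([17]). An RNF has *level* $\alpha$ if
$$\limsup_{\varepsilon\to0}\alpha_\varepsilon^{-1}\sup_{f\in\Sigma_0}P_f(\rho_\varepsilon=\varphi_{\varepsilon,d})\le1 .$$
It is *$\alpha$-optimal* if, in addition:

1. its risk stays bounded for some estimator;
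2. for every RNF $\rho'_\varepsilon$ of level $\alpha$ whose smaller value is $o(b_\varepsilon)$, we have $\inf_{\hat f}R^{(r)}_\varepsilon(\hat f,\rho'_\varepsilon)\to\infty$.

**Condition 1.** There are $A>0$ and $\alpha_0<1$ such that $\varepsilon^A\le\alpha_\varepsilon\le\alpha_0$ for small $\varepsilon$.

## 3. Model, construction and main results

### 3.1. Model

Let $H^\beta$ be the space of restrictions to $Q$ of $H^\beta(\mathbb R^d)$, and let $\Sigma=\{f:\|f\|_{H^\beta}\le L\}$, with $\beta,L>0$. The Hölder space is $C^\beta$. The real polynomials of degree at most $N$ form $\mathcal P_N$, and $\Pi_N$ is the orthogonal projection of $L_2(Q)$ onto $\mathcal P_N$.

*Analytic on $Q$* means real-analytic in a neighbourhood of the closed cube. Throughout, $1\le k<d$. Constants $c,C$ may depend on the structure and on $\beta,L$, but not on $f,N,\varepsilon$.

**Definition 3.1.** Let $p_i$ and $u_i$ be analytic on $Q$. The *analytic index model* $S$ is the closure in $L_2(Q)$ of the sums (1.2) with $g_i\in C^\infty(\mathbb R^k)$. It has *rank $k$* if, for some $i$, $p_i\not\equiv0$ and $u_i$ has rank $k$ at some point.

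By density, $S$ contains every sum (1.2) with Borel $g_i$ and square-integrable terms. Besides the models of Section 1, this covers interaction models, varying coefficient models and sums of radial functions. It also covers sums of arbitrary functions of neural network features with analytic activation.

**Definition 3.2.** Let $A_i$ be finitely many nonzero linear differential operators with real coefficients analytic on $Q$. Suppose that, at one point $x^*\in Q$, the common zeros in $\mathbb C^d$ of their principal symbols form a set of dimension at most $k$. Then
$$S=\{f\in L_2(Q):\ A_if=0\text{ for all }i\}$$
is an *analytic structure of dimension at most $k$*. The equations are understood in the sense of distributions in the interior of $Q$.

A single nonzero equation gives $k=d-1$. Additivity is the system $\partial_i\partial_jf=0$, $i\ne j$, with $k=1$.

**Lemma 3.1.** *An analytic index model with indices in $\mathbb R^k$ is contained in an analytic structure of dimension at most $k$.*

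### 3.2. Construction

Let $\Sigma_0=\Sigma\cap S$ and $b_\varepsilon=\max(a_\varepsilon,\varphi_{\varepsilon,k})$. Let $E$ be the space $E_N$ of Theorem 3.1 below, with $N=\lceil\varphi_{\varepsilon,k}^{-1/\beta}\rceil$. One may equally use the span of the same number of leading principal axes of the ellipsoid $\Sigma_0$. Put
$$N_0=\lceil a_\varepsilon^{-1/\beta}\rceil,\qquad N_1=\lceil\varphi_{\varepsilon,d}^{-1/\beta}\rceil,\qquad W=(E+\mathcal P_{N_0})\ominus E .$$
For a finite-dimensional space $V$, let $Y_V$ be the projection of the observation onto $V$. The test statistic is $T_\varepsilon=\|Y_W\|^2-\varepsilon^2\dim W$. For a large constant $\lambda$, set
$$(\rho^*_\varepsilon,f^*_\varepsilon)=\begin{cases}(b_\varepsilon,\;Y_E)&\text{if }T_\varepsilon\le\lambda b_\varepsilon^2,\\ (\varphi_{\varepsilon,d},\;Y_{\mathcal P_{N_1}})&\text{otherwise.}\end{cases}$$

### 3.3. Results

**Theorem 3.1.** *Let $S$ be an analytic structure of dimension at most $k$, and let $\ell\ge1$ be an integer. There are spaces $E_N$ of continuous functions, with $\dim E_N\le CN^k$, such that for all $N\ge1$, $0<\beta\le\ell$ and $f\in S$,*
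$$\operatorname{dist}_{L_2}(f,E_N)\le CN^{-\beta}\|f\|_{H^\beta},\qquad \operatorname{dist}_{L_\infty}(f,E_N)\le CN^{-\beta}\|f\|_{C^\beta}. \tag{3.1}$$
*Here $C$ depends only on the system and on $\ell$. Consequently $R_\varepsilon(\Sigma\cap S)=O(\varphi_{\varepsilon,k}^2)$ for all $\beta,L>0$.*

**Theorem 3.2.** *For every analytic index model $S$ of rank $k$ and every $\beta>0$, we have $R_\varepsilon(\Sigma\cap S)\asymp\varphi_{\varepsilon,k}^2$ as $\varepsilon\to0$.*

**Theorem 3.3.** *Let $\beta>0$, $s>1$, $0<\delta<1$ and $K=3\lceil\beta\rceil+6$. There are $u_1,\dots,u_K\in C^\infty(\mathbb R^d)$ with*
$$\|\partial^\nu(u_i-x_1)\|_\infty\le\delta\,(\nu!)^s\qquad\text{for all }\nu\in\mathbb N^d \tag{3.2}$$
*such that $S=\{\sum_ig_i(u_i):g_i\in C^\infty(\mathbb R)\}$ satisfies, for small $\varepsilon$,*
$$R_\varepsilon(\Sigma\cap S)\ge c\,\big(\varepsilon/\ln(1/\varepsilon)\big)^{4\beta/(2\beta+d)} .$$

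If (3.2) holds with $s=1$, the indices are analytic and Theorem 3.2 gives the one-dimensional rate. So the worst-case effective dimension jumps from $1$ to $d$ as soon as $s$ exceeds $1$.

**Theorem 3.4.** *Let $S$ be as in Definition 3.1 or 3.2, and assume Condition 1. For $\lambda$ large, $\rho^*_\varepsilon$ has level $\alpha$ and $R^{(r)}_\varepsilon(f^*_\varepsilon,\rho^*_\varepsilon)$ stays bounded. Moreover $\rho^*_\varepsilon$ is $\alpha$-optimal if $k\le d/2$, or if $S$ is an analytic index model of rank $k$.*

Thus for $k\le d/2$ all these structures allow the same announced accuracy as additivity. For an index model of rank $k>d/2$, its minimax rate itself can be announced.

By an *analytic family* we mean a family $(S_\theta)_{\theta\in\Theta}$, with $\Theta$ open in a Euclidean space, of one of two kinds:

* index models with indices in $\mathbb R^k$, whose $p_i,u_i$ are analytic on $Q\times\Theta$;
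* systems that satisfy Definition 3.2 for each $\theta$, whose coefficients are analytic on $Q\times\Theta$.

**Theorem 3.5.** *Take countably many analytic families, each with its own $k$. There is one estimator $\hat f_\varepsilon$ such that, for all $\beta,L>0$ and every member $S_\theta$ of every family,*
$$\limsup_{\varepsilon\to0}\ \varphi_{\varepsilon,k}^{-2}\sup_{f\in\Sigma\cap S_\theta}E_f\|\hat f_\varepsilon-f\|^2<\infty .$$
*The same estimator attains the rate $\varphi_{\varepsilon,d}$ on $\Sigma$.*

No parameter value is excluded. The bound depends on $\theta$, and we do not claim that it is uniform.

**Remark 3.1.** The structure may change across the domain. Suppose that the equations, of order at most $m$, hold only outside $\{v=0\}$, where $v\not\equiv0$ is analytic on $Q$. The argument of Section 5.2.1 gives $v^{m+1}A_if=0$, and shows that these operators again satisfy Definition 3.2. So Theorem 3.1 covers a signal that is additive on one side of an analytic hypersurface and single-index on the other.

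## 4. Connection with the regression model

Let $Y_j=f(X_j)+\zeta_j$, $1\le j\le n$, with independent standard Gaussian errors that are independent of the design.

**Proposition 4.1.** *Let $S$ be as in Definition 3.1 or 3.2. Uniformly over $f\in S$ with $\|f\|_{C^\beta}\le L$, some estimator has expected loss at most $Cn^{-2\beta/(2\beta+k)}$ in each of the following cases.*

1. *The $X_j$ are i.i.d. with any law $\mu$ on $Q$, and the loss is $\|\hat f-f\|^2_{L_2(\mu)}$.*
2. *The design is deterministic, and the loss is $\sum_j\lambda_j(\hat f-f)^2(X_j)$ with $0\le\lambda_j\le c_1/n$.*

The second case includes the rescaled Legendre and Chebyshev grids of [1], with their quadrature losses.

## 5. Proofs

### 5.1. Proof of Lemma 3.1

Fix a set $J$ of $k+1$ coordinates and let $m=K(k+1)$. We seek an operator $A_J=\sum c_\nu(x)\partial^\nu$, where $|\nu|\le m$ and $\nu$ is supported in $J$.

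By the chain rule, $A_J(p_ig_i(u_i))$ is a combination of the $(\partial^\gamma g_i)(u_i)$ with $|\gamma|\le m$. Its coefficients are linear forms in the $c_\nu$, over the ring of functions analytic on $Q$. Setting them all to zero gives $K\binom{m+k}{k}$ equations in $\binom{m+k+1}{k+1}>K\binom{m+k}{k}$ unknowns. The ring is an integral domain, so there is a nonzero solution. The resulting $A_J$ annihilates the smooth sums, and hence their $L_2$ limits.

Choose $x^*$ at which the principal symbol of every $A_J$ is a nonzero polynomial. On the common zero set of these polynomials any $k+1$ coordinates are algebraically dependent. So this set has dimension at most $k$. ∎

### 5.2. Proof of Theorem 3.1

Functions on $Q$ are extended by zero. We find a weight $w$ for which the polynomial moments of $wf$ have essentially $O(N^k)$ degrees of freedom. We then recover $f$ from these moments.

#### 5.2.1. Removing the boundary and the degeneracies

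Let $\mathcal D$ be the sheaf of holomorphic differential operators on an open subset of $\mathbb C^d$. Write $\operatorname{Ch}\mathcal M$ for the characteristic variety of a coherent $\mathcal D$-module $\mathcal M$. We use three published facts; see [15, Chapter 2], in particular the section on the codimension filtration, and [14, §2].

* **(K1)** For a section $e$ of $\mathcal M$, $\operatorname{Ch}(\mathcal De)$ is the common zero set of the principal symbols of the operators annihilating $e$. Locally in $x$, finitely many of them suffice.
* **(K2)** For each $n$, the local sections $e$ with $\dim\operatorname{Ch}(\mathcal De)\le n$ form a coherent submodule of $\mathcal M$.
* **(K3)** If $\mathcal M$ is supported in $\{v=0\}$, with $v$ holomorphic, then each section is locally annihilated by a power of $v$.

The way we combine (K2) and (K3) is borrowed from Kashiwara's work on $b$-functions [14].

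**Lemma 5.1.** *There are a function $w\ge0$, analytic on $Q$ and not identically zero, finitely many open polydiscs $U$ covering $Q$, and on each $U$ finitely many holomorphic differential operators $P_l$, such that:*

*(a) the common zeros in $U\times\mathbb C^d$ of the principal symbols of the $P_l$ form a set of dimension at most $d+k$;*

*(b) $P_l(wf)=0$ on $U\cap\mathbb R^d$ for every $f\in S$.*

*Proof.* Let $m$ bound the orders of the $A_i$, and put $v_0=\prod_jx_j(1-x_j)$. Near $Q$, the distribution $A_if$ has order at most $m$ and is supported in $\partial Q$. By [12, Theorem 2.3.3], $v_0^{m+1}A_if=0$ near $Q$.

Choose a subspace of $\mathbb C^d$ of dimension $d-k$, with a real basis, that contains no nonzero common zero of the symbols at $x^*$. By the Nullstellensatz, the restrictions of these symbols to the subspace generate all forms of some degree. This says that a certain matrix, analytic in $x$, is surjective at $x^*$. Let $v_1(x)$ be a maximal minor with $v_1(x^*)\ne0$. At every complex $x$ near $Q$ with $v_1(x)\neq0$, the zero cone of the symbols meets the subspace at most at $0$. So this cone has dimension at most $k$.

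Put $v=v_0v_1$. On a complex neighbourhood of $Q$ consider
$$\mathcal M=\mathcal D\Big/\sum_i\mathcal D\,v_0^{m+1}A_i,$$
with generator $e$. Let $\mathcal M'$ be the submodule given by (K2) for $n=d+k$. By (K1), $\mathcal M'=\mathcal M$ outside $\{v=0\}$. Apply (K3) to $\mathcal M/\mathcal M'$. By compactness, $v^je\in\mathcal M'$ near $Q$ for some even $j$.

Take $w=v^j$. Applying (K1) to $we$ gives, locally, operators $P_l$ that satisfy (a) and operator identities
$$P_l\circ w=\sum_iD_{li}\,v_0^{m+1}A_i,\qquad D_{li}\in\mathcal D. \tag{5.1}$$
These identities give (b). ∎

#### 5.2.2. Division with bounds uniform in the order

Fix a point of $Q\cap U$ and take it as the origin. For $\rho,\sigma\in(0,\infty)^d$ and $T=\sum t_{\mu\nu}x^\mu\partial^\nu$, put
$$\|T\|_N=\sum|t_{\mu\nu}|\,\rho^\mu(N\sigma)^\nu .$$
The next lemma is a form of Grauert–Hironaka division; compare [10].

**Lemma 5.2.** *Assume (a). There are $\rho,\sigma$, a set of "standard" pairs $(\mu,\nu)$, and finitely many operators $R_i=\sum_lB_{il}P_l$, $i\geq1$, with the following properties.*

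1. *The closed polydisc of polyradius $2\rho$ lies in $U$, and the operators $B_{il}$ are holomorphic near it.*
2. *For $n\ge1$, at most $Cn^{d+k}$ standard pairs satisfy $|\mu|+|\nu|\le n$.*
3. *For $N\ge1$, every $T$ of order at most $N$ with $\|T\|_N<\infty$ can be written*
$$T=T_0+\sum_iT_iR_i,\qquad \|T_0\|_N+\sum_i\|T_i\|_N\le C\|T\|_N .$$
*Here $T_0$ and the $T_i$ are linear in $T$ and have order at most $N$, and $T_0$ contains only standard monomials.*

*Proof.* Let $\mathfrak a$ be the ideal generated by the principal symbols in the ring $\mathbb C\{x,\xi\}$ of convergent series. Let $\mathfrak m$ be the maximal ideal. Give the variables rationally independent weights $\omega_1,\dots,\omega_{2d}\in[1,2]$. The initial monomial of a nonzero series is its monomial of least weight. Call $(\mu,\nu)$ standard if $x^\mu\xi^\nu$ is not the initial monomial of an element of $\mathfrak a$.

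Standard monomials of degree at most $n$ have weight at most $2n$. They are therefore linearly independent modulo $\mathfrak a+\mathfrak m^{2n+1}$. By (a) and the Hilbert–Samuel theorem, the quotient by this ideal has dimension $O(n^{d+k})$. This proves property 2.

By Dickson's lemma, there are finitely many $q_i\in\mathfrak a$ such that every nonstandard monomial is a multiple of one of their initial monomials $x^{\mu_i}\xi^{\nu_i}$. Normalize these monomials to have coefficient $1$. The generators of $\mathfrak a$ are homogeneous in $\xi$, so we may take each $q_i$ homogeneous in $\xi$. It is then the principal symbol of an operator
$$R_i=\sum_lB_{il}P_l=\sum_{|\gamma|\le|\nu_i|}r_{i\gamma}(x)\partial^\gamma .$$

Set $\rho_j=\tau^{\omega_j}$ and $\sigma_j=\Lambda\tau^{\omega_{d+j}}$. We claim that if $\tau$ is small and then $\Lambda$ is large, then for all $N$, $\mu$ and $|\nu|\le N$,
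$$\|x^\mu\partial^\nu R_i-x^{\mu+\mu_i}\partial^{\nu+\nu_i}\|_N\le\tfrac12\|x^{\mu+\mu_i}\partial^{\nu+\nu_i}\|_N . \tag{5.2}$$
By Leibniz's rule,
$$x^\mu\partial^\nu R_i=\sum_\gamma\sum_{\iota\le\nu}\binom\nu\iota x^\mu(\partial^\iota r_{i\gamma})\,\partial^{\nu-\iota+\gamma}.$$
The terms with $\iota=0$ and $|\gamma|=|\nu_i|$ correspond to $x^\mu\xi^\nu q_i$. Their noninitial part has relative norm at most $1/4$ for small $\tau$. By homogeneity this does not depend on $N$ or $\Lambda$. Fix such a $\tau$, small enough for property 1.

For $r=\sum r_\mu x^\mu$ write $|r|_\rho=\sum|r_\mu|\rho^\mu$. We have $\binom\nu\iota\le N^{|\iota|}/\iota!$ and
$$\sum_{\iota}\frac{\sigma^{-\iota}}{\iota!}|\partial^\iota r|_\rho=|r|_{\rho+1/\sigma}.$$
So the terms with $|\gamma|=|\nu_i|$ and $\iota\ne0$ have relative norm at most $C\sum_\gamma(|r_{i\gamma}|_{\rho+1/\sigma}-|r_{i\gamma}|_\rho)$. The terms with $|\gamma|<|\nu_i|$ have relative norm $O(1/\Lambda)$. Both bounds tend to $0$ as $\Lambda\to\infty$, which proves (5.2).

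Define a linear map $\Psi$ on the weighted $\ell_1$ space of operators of order at most $N$. It fixes the standard monomials. For each nonstandard monomial, choose a representation $x^{\mu+\mu_i}\partial^{\nu+\nu_i}$ and send it to $x^\mu\partial^\nu R_i$. By (5.2), $\|\Psi-I\|\le1/2$, so $\|\Psi^{-1}\|\le2$. Writing $T=\Psi(\Psi^{-1}T)$ gives property 3. ∎

#### 5.2.3. The moments have few degrees of freedom

We allow a perturbation of the operators, which is needed for Theorem 3.5. The count below is in the spirit of Joseph's proof of Bernstein's inequality for the Weyl algebra.

**Lemma 5.3.** *Assume (a) on each $U$, and fix an integer $m_0$. There are spaces $V_N\subset\mathcal P_N$ with $\dim V_N\le CN^k$ and the following property. Let $G\in L_2(Q)$ satisfy $P'_lG=0$ on each $U\cap\mathbb R^d$. Here $P_l'$ has order at most $m_0$, and its coefficients are holomorphic on $U$ and within $\eta$ of those of $P_l$. Then*
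$$\operatorname{dist}(\Pi_NG,V_N)\le(e^{-N}+C^N\eta)\|G\| .$$

*Proof.* We may assume that $N$ is large, since otherwise $V_N=\mathcal P_N$ works.

*Test functions.* Apply Lemma 5.2 at every point of $Q$, and keep finitely many of the real boxes $\{|x_j|<\rho_j/4\}$ that cover $Q$. There is a subordinate partition of unity $(\chi)$ near $Q$, depending on $N$, such that $|\partial^\nu\chi|\le(CN)^{|\nu|}$ for $|\nu|\le2N$. To construct it, split a neighbourhood of $Q$ into pieces compactly contained in the boxes. Then convolve their indicators $2N$ times with a mollifier of width $c/N$.

A polynomial $q\in\mathcal P_N$ with $\|q\|\le1$ is bounded by $C^N$ on any fixed bounded subset of $\mathbb C^d$. Cauchy's inequalities and Leibniz's rule therefore give, in the coordinates of the box of $\chi$,
$$|\partial^\nu(x^\mu\chi q)|\le C^NN^{|\nu|}\,2^{-|\mu|}\rho^\mu,\qquad|\nu|\le2N. \tag{5.3}$$

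*Linear maps as differential operators.* Let $\Phi:\mathcal P_N\to\mathcal P_N$ be linear, with Hilbert–Schmidt norm at most $1$. By Taylor's formula, $\Phi q=\sum_{|\nu|\le N}t_\nu\,\partial^\nu q$ for $q\in\mathcal P_N$, where
$$t_\nu(x)=\frac1{\nu!}\sum_{\gamma\le\nu}\binom\nu\gamma(-x)^{\nu-\gamma}\,\Phi(x^\gamma).$$
On bounded complex sets $|t_\nu|\le C^N/\nu!$. Let $T=\sum_\nu(-\partial)^\nu\circ t_\nu$ be the transposed operator. It is linear in $\Phi$. In each box, Cauchy's inequalities give
$$\|T\|_N\le C^N\sum_\nu\frac{(N(1+\sigma))^\nu}{\nu!}\le C_1^N .$$
Since $G$ has compact support,
$$\langle G,\Phi q\rangle=\sum_\chi\langle TG,\chi q\rangle .$$

*Linear conditions on $\Phi$.* In each box write $T=T_0+\sum T_iR_i$. Let $B\ge1$ be a constant. Require that, in every box, all coefficients of $T_0$ with $|\mu|\le BN$ vanish. By property 2, this defines a subspace $\mathcal Z\subset\operatorname{End}(\mathcal P_N)$ of codimension at most $C_BN^{d+k}$.

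For $\Phi\in\mathcal Z$, transposition and (5.3) give $|\langle T_0G,\chi q\rangle|\le C^N2^{-BN}\|G\|$. Next, $R_iG=\sum_lB_{il}(P_l-P_l')G$. The operators $B_{il}(P_l-P'_l)$ have bounded order, so (5.3) also gives $|\langle T_iR_iG,\chi q\rangle|\le C^N\eta\|G\|$. Taking the supremum over $q$,
$$\|\Phi^*\Pi_NG\|\le C_2^N(2^{-BN}+\eta)\|G\|, \tag{5.4}$$
where $C_2$ does not depend on $B$.

*Averaging.* Let $n=\dim\mathcal P_N\asymp N^d$. Take a Hilbert–Schmidt orthonormal basis $(\Phi_j)$ of $\mathcal Z$, and put $M=n^{-1}\sum_j\Phi_j\Phi_j^*$. For an orthonormal basis of all of $\operatorname{End}(\mathcal P_N)$, the same expression equals $I$. Hence
$$0\le M\le I,\qquad\operatorname{tr}(I-M)=\frac{\operatorname{codim}\mathcal Z}{n}\le C'_BN^k .$$
Let $V_N$ be spanned by the eigenvectors of $M$ with eigenvalue less than $1/2$. Then $\dim V_N\le2C'_BN^k$. For $y=\Pi_NG$, (5.4) gives
$$\tfrac12\operatorname{dist}(y,V_N)^2\le\langle My,y\rangle\le n\,C_2^{2N}(2^{-BN}+\eta)^2\|G\|^2 .$$
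It remains to take $B$ large. ∎

#### 5.2.4. Recovering the signal from weighted moments

**Lemma 5.4.** *Let $w\ge0$ be analytic on $Q$, with $w\not\equiv0$. For large $N$ there are polynomials $K_x\in\mathcal P_N$, continuous in $x\in Q$, with $\|K_x\|\le N^C$ and the following property. The function $\tilde f(x)=\langle K_x,wf\rangle$ satisfies, for $0<\beta\le\ell$,*
$$\|\tilde f-f\|\le CN^{-\beta}\|f\|_{H^\beta},\qquad\|\tilde f-f\|_\infty\le CN^{-\beta}\|f\|_{C^\beta}.$$

*Proof.* We use local polynomial smoothing with design density $w$ and a polynomial kernel. Let $n_0$ bound the order of vanishing of $w$ on $Q$, and put $\ell_1=\ell+n_0+d$. Let $n$ be the largest odd integer not exceeding $N/(2\ell_1)$, and let $h=1/n$. Define
$$\kappa(t)=\Big(\frac{\sin(n\arcsin r)}{nr}\Big)^{2\ell_1},\qquad r=|t|/\sqrt d\le1 .$$
This is a nonnegative polynomial in $t$ of degree $2\ell_1(n-1)$. It satisfies $\kappa(hz)\le C(1+|z|)^{-2\ell_1}$, and $\kappa(hz)\ge c$ for $|z|\le\sqrt d$.

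Put $w_h(x)=\sum_{|\nu|\le n_0}h^{|\nu|}|\partial^\nu w(x)|$, so that $w_h\ge ch^{n_0}$ on $Q$. For $x+hz\in Q$, Taylor's formula gives
$$w(x+hz)/w_h(x)=\pi_x(z)+O(h|z|^{n_0+1}), \tag{5.5}$$
where $\pi_x\in\mathcal P_{n_0}$ has norm bounded above and below.

Let $Z(z)=(z^\nu)_{|\nu|<\ell}$, and define
$$\Gamma_x=\int_Q(ZZ^\top)\Big(\frac{y-x}h\Big)\kappa(y-x)\,w(y)\,dy .$$
By compactness, $\int q^2|\pi|$ is bounded below over normalized $q\in\mathcal P_{\ell-1}$, normalized $\pi\in\mathcal P_{n_0}$ and unit cubes containing $0$. Restrict the integral defining $\Gamma_x$ to a cube of side $h$ in $Q$ that contains $x$. Since $w=|w|$, (5.5) gives $\Gamma_x\ge ch^dw_h(x)I$ for small $h$.

Set
$$K_x(y)=Z(0)^\top\Gamma_x^{-1}Z\Big(\frac{y-x}h\Big)\kappa(y-x).$$
Then $K_x\in\mathcal P_N$ and $\|K_x\|\le N^C$. Moreover $\tilde f=f$ for $f\in\mathcal P_{\ell-1}$, and by (5.5),
$$|K_x(x+hz)|\,w(x+hz)\le Ch^{-d}(1+|z|)^{-\ell-d-1}.$$
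Subtracting the Taylor polynomial of $f$ at $x$ gives the Hölder bound. For $f$ defined on $\mathbb R^d$, the integral form of the remainder and Minkowski's inequality give $\|\tilde f-f\|\le Ch^\ell\|f\|_{H^\ell(\mathbb R^d)}$. Young's inequality gives $\|\tilde f-f\|\le C\|f\|_{L_2(\mathbb R^d)}$. Interpolation gives the Sobolev bound. ∎

To prove Theorem 3.1, take $w$ from Lemma 5.1 and put
$$E_N=\{x\mapsto\langle K_x,y\rangle:\ y\in V_N\}.$$
For $f\in S$ we have $\tilde f(x)=\langle K_x,\Pi_N(wf)\rangle$. By Lemma 5.3 with $\eta=0$, $\tilde f$ is within $CN^Ce^{-N}\|f\|$ of $E_N$ in the supremum norm. Lemma 5.4 now gives (3.1). For bounded $N$ take $E_N=\{0\}$.

The risk of $Y_{E_N}$ on $\Sigma\cap S$ is at most $C(N^{-2\beta}+\varepsilon^2N^k)$. Choose $N\asymp\varepsilon^{-2/(2\beta+k)}$. ∎

### 5.3. Proof of Theorem 3.2

The upper bound follows from Lemma 3.1 and Theorem 3.1. All our lower bounds use the following standard hypercube argument.

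**Lemma 5.5.** *Let $H\subset L_2(Q)$ have an orthonormal basis $e_1,\dots,e_M$. Suppose that $\|f\|_{H^\ell}\le CN^\ell\|f\|$ on $H$, for an integer $\ell\ge\beta$. Draw $f=\psi\sum_j\pm e_j$ with independent uniform signs, where*
$$0<\psi\le\min(\varepsilon,\ c_0N^{-\beta}M^{-1/2})$$
*and $c_0$ is a small constant. Then $f\in\Sigma$, and every estimator satisfies $\|\hat f-f\|^2\ge M\psi^2/10$ with probability at least $1-e^{-M/200}$. In particular,*
$$R_\varepsilon(\Sigma\cap H)\ge c\min(M\varepsilon^2,N^{-2\beta}).$$

*Proof.* The interpolation inequality gives $\|f\|_{H^\beta}\le CN^\beta\|f\|\le L$. Given the data, the signs are independent. So the number of signs misidentified by $\hat f$ is stochastically at least the number misidentified by the likelihood rule. The latter is binomial, with error probability greater than $0.15$ because $\psi\le\varepsilon$. Each error costs at least $\psi^2$. Apply Hoeffding's inequality. ∎

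Suppose that the first term of the model has rank $k$. By analyticity, there is an open ball in $Q$ on which $p_1\ne0$ and $u_1$ is a submersion. By Sard's theorem, its image contains a point outside the compact set of critical values of $u_1$ on $Q$. Take a small cube around this point. On that cube, the image of $dx$ under $u_1$ has a bounded density, and the image of $p_1^2\,dx$ has a density bounded below.

Let $g$ range over the span of $N^k$ disjoint translates, inside this cube, of a smooth bump rescaled to width $c/N$. Then
$$\|p_1g(u_1)\|_{H^\ell}\le C\|g\|_{H^\ell(\mathbb R^k)}\le CN^\ell\|g\|_{L_2(\mathbb R^k)}\le CN^\ell\|p_1g(u_1)\| .$$
Apply Lemma 5.5 with $M=N^k$ and $N\asymp\varepsilon^{-2/(2\beta+k)}$. ∎

### 5.4. Proof of Theorem 3.3

The idea is to store many functions of $x_1$ in one outer function, at different frequencies. A finite difference whose step depends on the other coordinates then selects one of them.

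Write $x=(t,y)$, $\ell=\lceil\beta\rceil$ and $R=\ell+1$, so that $K=3(R+1)$. Put $|v|_s=\sup_\nu\|\partial^\nu v\|_\infty/(\nu!)^s$. All bumps and cutoffs are taken in a Gevrey class of order $s'\in(1,s)$. Their products with each other and with exponentials then have finite norm $|\cdot|_s$.

Choose disjoint open intervals $I_n\subset(0,1)$ of length $1/(2n^2)$. We first work in the slab $t\in I_n$, with $n$ large and $h=2^{-n}$.

*The target space.* Divide $[0,1]^{d-1}$ into cubes of side $h$. Let $\phi_j(y)$ be a rescaled copy of a fixed bump, compactly supported inside the $j$th cube. Let $\chi_j$ be a cutoff supported in that cube and equal to $1$ on $\operatorname{supp}\phi_j$.

Let $\mathcal G$ be the span of $\asymp n^{-2}h^{-1}$ disjoint translates of a fixed bump rescaled to width $h$, all in the middle third of $I_n$. The space
$$H=\Big\{f=\sum_jG_j(t)\phi_j(y):\ G_j\in\mathcal G\Big\}$$
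has dimension at least $cn^{-2}h^{-d}$, and $\|f\|_{H^\ell}\le Ch^{-\ell}\|f\|$ on $H$. These constants do not depend on $n$.

*Selecting a frequency.* Attach distinct primes $n_j$ to the cubes. Put $\omega_j=2\pi/n_j$ and $m_j=\prod_{j'\ne j}n_{j'}$. Then
$$e^{i\omega_{j'}m_j}=1\quad(j'\ne j),\qquad z_j:=e^{i\omega_jm_j}\ne1 .$$
Let $\vartheta$ be a cutoff supported in $I_n$ and equal to $1$ on its middle two thirds. For large $\Lambda$ define
$$\eta(x)=\frac{\vartheta(t)}\Lambda\sum_jm_j\chi_j(y),\qquad p(x)=\vartheta(t)\sum_j\frac{e^{-i\Lambda\omega_jt}}{(z_j-1)^R}\,\phi_j(y).$$
Neither function depends on $f$. Given $f\in H$, put $g(t)=\sum_jG_j(t)e^{i\Lambda\omega_jt}$ and
$$f_\Lambda(x)=\operatorname{Re}\Big[p(x)\sum_{q=0}^R(-1)^{R-q}\binom Rq\,g(t+q\eta(x))\Big].$$
For large $\Lambda$, the sum vanishes unless $\vartheta(t)=1$. For such $t$ and for $y\in\operatorname{supp}\phi_j$, we have $\eta=m_j/\Lambda$. The frequency $\omega_j$ contributes the real part of
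$$\frac{\phi_j(y)}{(z_j-1)^{R}}\sum_q(-1)^{R-q}\binom Rq z_j^q\,G_j(t+qm_j/\Lambda),$$
which tends to $\phi_jG_j$ in $C^\ell$.

A frequency $\omega_{j'}$ with $j'\ne j$ contributes the real part of $(z_j-1)^{-R}\phi_j(y)e^{i\Lambda(\omega_{j'}-\omega_j)t}$ times the $R$th difference of $G_{j'}$ with step $m_j/\Lambda$. Its $C^\ell$ norm is $O(\Lambda^{\ell-R})\to0$. Hence $f_\Lambda\to f$ in $C^\ell$.

*Removing the multiplier.* Let $p_0,g_0$ be real and smooth, and let $\Gamma$ be a primitive of $g_0$. For smooth $u$,
$$\tau^{-1}\big[\Gamma(u+\tau p_0)-\Gamma(u)\big]\to p_0\,g_0(u)\quad\text{in }C^\ell(Q)\text{ as }\tau\to0 .$$
Apply this to the real and imaginary parts in $f_\Lambda$. We obtain a function $f^\sharp$, linear in $f$, that is a sum of smooth functions of the $K$ indices
$$t+q\eta,\qquad t+q\eta+\tau\operatorname{Re}p,\qquad t+q\eta+\tau\operatorname{Im}p,\qquad0\le q\le R. \tag{5.6}$$
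Since $H$ is finite-dimensional, we can take $\Lambda$ large and then $\tau$ small so that
$$\|f^\sharp-f\|_{H^\ell}\le\tfrac12\|f\|\ \text{ on }H,\qquad R|\eta|_s+\tau|p|_s\le\delta2^{-n}.$$

*Joining the slabs.* Define the $u_i$ by (5.6), with $\eta$ and $\tau p$ replaced by their sums over all large $n$. Then (3.2) holds. Since $\delta<1$, each $u_i$ is increasing in $t$. It fixes the endpoints of every $I_n$, so it maps each slab into its own interval.

The primitives used at level $n$ are constant on each of the other intervals. Outside all the slabs the indices coincide. So $f^\sharp$ is unchanged when the indices (5.6) are replaced by the $u_i$.

Thus, for each large $n$, $S$ contains a space of dimension at least $cn^{-2}2^{nd}$ on which $\|f\|_{H^\ell}\le C2^{n\ell}\|f\|$. Lemma 5.5 gives
$$R_\varepsilon(\Sigma\cap S)\ge c\min(\varepsilon^2n^{-2}2^{nd},\ 2^{-2n\beta}).$$
Choose $2^{-n}\asymp(\varepsilon/\ln(1/\varepsilon))^{2/(2\beta+d)}$. ∎

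### 5.5. Proof of Theorem 3.4

Put $t=\ln(1/\alpha_\varepsilon)$. For small $\varepsilon$, Condition 1 gives
$$c\le t\le N_0^d,\qquad b_\varepsilon<\varphi_{\varepsilon,d},\qquad a_\varepsilon^2\le\varepsilon^2(N_0^dt)^{1/2}\le Ca_\varepsilon^2 .$$

#### 5.5.1. Upper bound

Let $D=\dim W\le CN_0^d$, and let $\Delta$ be the squared norm of the projection of $f$ onto $W$. Then
$$T_\varepsilon=\Delta+2\varepsilon\sqrt\Delta\,\zeta+\varepsilon^2(\chi^2_D-D),$$
with $\zeta$ standard normal. For $f\in\Sigma_0$, Theorem 3.1 gives $\Delta\le\operatorname{dist}(f,E)^2\le C\varphi_{\varepsilon,k}^2$. By the Gaussian and chi-square tail bounds, with probability at least $1-\alpha_\varepsilon$,
$$T_\varepsilon\le2\Delta+C\varepsilon^2(\sqrt{Dt}+t)\le\lambda b_\varepsilon^2 .$$
So $\rho^*_\varepsilon$ has level $\alpha$.

Now let $f\in\Sigma$. Jackson's inequality gives $\operatorname{dist}(f,\mathcal P_N)\le CN^{-\beta}$, so rejection contributes $O(1)$ to the normalized risk. On acceptance the expected loss is at most
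$$\varepsilon^2\dim E+CN_0^{-2\beta}+\Delta\,P_f(T_\varepsilon\le\lambda b_\varepsilon^2).$$
The first two terms are $O(b_\varepsilon^2)$, and so is the third if $\Delta\le2\lambda b_\varepsilon^2$. Otherwise Chebyshev's inequality bounds the third term by $4(4\varepsilon^2\Delta+2D\varepsilon^4)/\Delta\le Cb_\varepsilon^2$.

#### 5.5.2. Lower bound

Let $\rho'_\varepsilon$ have level $\alpha$ and smaller value $b'_\varepsilon$. For small $\varepsilon$, $P_f(\rho'_\varepsilon\ne b'_\varepsilon)\le\alpha_\varepsilon^{3/4}$ on $\Sigma_0$.

Use Lemma 5.5 with $M=N_0^d$ disjoint bumps in $Q$ and $\psi=c_0N_0^{-\beta}M^{-1/2}$, where $c_0\le1/2$. Then $\psi\le\varepsilon$. The likelihood ratio $\mathcal L$ of the mixture with respect to $P_0$ satisfies
$$E_0\mathcal L^2=\cosh(\psi^2/\varepsilon^2)^M\le e^{M\psi^4/(2\varepsilon^4)}\le\alpha_\varepsilon^{-1/4}.$$
Since $0\in\Sigma_0$, the Cauchy–Schwarz inequality shows that $\rho'_\varepsilon\neq b'_\varepsilon$ has mixture probability at most $\alpha_0^{1/4}<1$. By Lemma 5.5, the squared loss is at least $ca_\varepsilon^2$ with mixture probability tending to $1$. So every estimator has normalized risk at least $c\,a_\varepsilon^2/b_\varepsilon'^2$. If $k\le d/2$, then $b_\varepsilon\asymp a_\varepsilon$ and optimality follows.

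For an index model of rank $k$, use also the prior of Section 5.3. It is carried by $\Sigma_0$, so $\rho'_\varepsilon=b'_\varepsilon$ with probability at least $1-\alpha_0^{3/4}$. This gives the lower bound $c\,\varphi_{\varepsilon,k}^2/b_\varepsilon'^2$. The two bounds together give $c\,b_\varepsilon^2/b_\varepsilon'^2$. ∎

### 5.6. Proof of Theorem 3.5

Call a set $\Theta_1\subset\Theta$ *regular* if the following holds for every $\theta_0\in\Theta_1$ and every $\ell$. There are a constant $C$ and spaces $E_N$, with $\dim E_N\le CN^k$, such that the first inequality of (3.1) holds for all
$$f\in S_\theta,\qquad\theta\in\Theta_1,\qquad|\theta-\theta_0|\le e^{-CN}.$$

**Lemma 5.6.** *Every connected real-analytic submanifold $\Theta'\subset\Theta$ is a countable union of regular sets.*

*Proof.* We use induction on $r=\dim\Theta'$. The case $r=0$ is Theorem 3.1.

There are operators $A_i(x,\theta,\partial_x)$, analytic on $Q\times\Theta'$, that annihilate $S_\theta$ and whose principal symbols satisfy the condition of Definition 3.2 at one point $(x^*,\theta^*)$. For index models, repeat Section 5.1 over $Q\times\Theta'$. For systems, discard the operators that vanish identically on $Q\times\Theta'$, and choose $\theta^*$ at which all the others have their maximal order.

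Countably many coordinate balls cover $\Theta'$, so it suffices to treat a small ball around a given point. Repeat the algebraic part of Lemma 5.1 in the $d+r$ variables $(x,\theta)$, using (K2) with $n=d+k+2r$. This gives a weight $w(x,\theta)$ and operators $P_l$ satisfying (5.1) on finitely many product polydiscs.

Expand uniquely $P_l=\sum_\gamma\partial_\theta^\gamma P_{l\gamma}$, with $P_{l\gamma}$ free of $\partial_\theta$, and expand $D_{li}$ in the same way. Comparing coefficients shows that each $P_{l\gamma}$ satisfies an identity (5.1) free of $\partial_\theta$. This identity can be specialized at any $\theta$. Hence
$$P_{l\gamma}(\theta)\big(w(\cdot,\theta)f\big)=0\qquad\text{for }f\in S_\theta .$$
Let $\mathcal V$ be the common zero set, in $(x,\theta,\xi)$, of the principal symbols of the $P_{l\gamma}$. The principal symbols of the $P_l$ vanish on $\mathcal V\times\mathbb C^r$. So $\dim\mathcal V\le d+k+r$.

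Split $\mathcal V$ into countably many complex manifolds on each of which the projection to $\theta$ has constant rank. Pieces of rank $r$ have fibres of dimension at most $d+k$. The images of the other pieces lie in countably many complex submanifolds of dimension less than $r$. The real points of these submanifolds lie in countably many real-analytic hypersurfaces. So do the $\theta$ with $w(\cdot,\theta)\equiv0$. The induction hypothesis applies to all these hypersurfaces.

We claim that the rest of the ball is regular. At any of its points $\theta_0$, the operators $P_{l\gamma}(\theta_0)$ satisfy (a), and $w_0=w(\cdot,\theta_0)\not\equiv0$. After shrinking the polydiscs slightly, the coefficients are Lipschitz in $\theta$. For $f\in S_\theta$, apply Lemma 5.3 to $G=w(\cdot,\theta)f$ with $\eta=C|\theta-\theta_0|$. Since $\|G-w_0f\|\le C|\theta-\theta_0|\,\|f\|$, we get
$$\operatorname{dist}(\Pi_N(w_0f),V_N)\le C\big(e^{-N}+C^N|\theta-\theta_0|\big)\|f\| .$$
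Lemma 5.4 with the weight $w_0$ now proves the claim. ∎

We use the model selection theorem of [4], in the form of [3, Theorem 1]. Given countably many finite-dimensional spaces $E$ with weights $\Delta_E$ such that $\sum e^{-\Delta_E}\le1$, there is an estimator with
$$E_f\|\hat f_\varepsilon-f\|^2\le C\inf_E\big\{\operatorname{dist}(f,E)^2+\varepsilon^2(1+\dim E+\Delta_E)\big\}.$$

List the regular sets from all the families as $\Theta_1,\Theta_2,\dots$ For positive integers $l,\ell,j,N$, cover $\{\theta\in\Theta_l:|\theta|\le j\}$ by $J\le e^{C(l,j)N}$ subsets of diameter at most $e^{-jN}$. For each subset choose, if one exists, a space of dimension at most $jN^k$ with the following property: the first inequality of (3.1) holds with constant $j$, for all $\beta\le\ell$ and all $S_\theta$ with $\theta$ in the subset. Give this space the weight $l+\ell+j+N+\ln J$. Add the spaces $\mathcal P_N$ with weights $N+1$. The summability condition holds.

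Fix $\theta\in\Theta_l$ and $\ell\ge\beta$. By regularity, for some fixed $j$ and every $N$, a space was chosen for a subset containing $\theta$. Its weight is $O(N)$, hence $O(N^k)$. The risk on $\Sigma\cap S_\theta$ is therefore at most $C\inf_N(N^{-2\beta}+\varepsilon^2N^k)$. The spaces $\mathcal P_N$ give the rate on $\Sigma$. ∎

### 5.7. Proof of Proposition 4.1

By (3.1), the $m$th Kolmogorov width of the class in the supremum norm is $O(m^{-\beta/k})$. Carl's inequality [5] transfers polynomial decay of widths to entropy numbers. So the class has a $\delta$-net in the supremum norm of log-cardinality at most $C\delta^{-k/\beta}$. In case 1, least squares over this net has risk at most $C(\delta^2+\delta^{-k/\beta}/n)$, by the usual bound for finite uniformly bounded classes [19, Lemma 4]. Take $\delta=n^{-\beta/(2\beta+k)}$.

In case 2, use weighted least squares on $E_N$. Its squared bias is at most $Cc_1N^{-2\beta}$, and its variance is at most $c_1\dim E_N/n$. Take $N\asymp n^{1/(2\beta+k)}$. ∎
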